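# The Price of Power Tuning: Sharp Limits for Prediction-Powered Inference at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** PPI++ tunes the weight it gives to machine-learning predictions, and for each fixed distribution the tuning is asymptotically free. We determine its cost for estimating a mean when the guarantee must hold at high confidence, uniformly over distributions with finite variance. With $n$ labels and $N\ge n$ unlabeled points, predictions with correlation $\rho$ are worth exactly $2n/(1+\sqrt{1-\rho^2})$ labels, so they can at most double the sample size. The PPI++ variance is attainable for every $\rho$ if and only if $N\le n/3$ asymptotically. For two or more predictions we find the sharp constant at every ratio $N/n$. When $N\gg n$, we attain the limit without knowing the variance or the correlation.

## 1 Introduction

The case for using machine-learning predictions in statistical inference rests on an exchange rate: accurate predictions should stand in for many expensive labels. An analyst who relies on that exchange needs to know how much of it can be guaranteed when little is assumed about the labels or the model. This paper computes the guaranteed rate for the most basic estimand, a mean.

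Prediction-powered inference [1] corrects an average of predictions using a small labeled sample. PPI++, due to Angelopoulos, Duchi, and Zrnic [2], adds *power tuning*: it estimates the best weight $\lambda^\star$ for the predictions, and asymptotically does as well as if $\lambda^\star$ were known. For means this needs only second moments. The guarantee has two limitations.

**(L1)** It holds for one distribution at a time, at a fixed confidence level. It does not say whether *any* estimator has the same accuracy uniformly.

**(L2)** It adapts to the quality of the predictions through estimated covariances, which second moments alone do not control.

Without predictions, neither limitation is intrinsic. Catoni [3] attains the width suggested by the central limit theorem uniformly, at high confidence, given only a variance bound. Lee and Valiant [4] do so without knowing the variance. One might expect a similarly robust version of PPI++ to exist. We show that it does not when unlabeled data are plentiful, and we construct the best substitute.

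We observe $n$ independent pairs $(X_i,Y_i)\sim P$ and $N$ further independent copies of $X$, and we estimate $\theta^\star=\mathbb E[Y]$. A black-box model supplies predictions $f(X)$. Write $\sigma^2$ for the variance of $Y$, $\rho$ for its correlation with $f(X)$, and $\alpha$ for a small error level.

**The price of tuning.** When $N\gg n$, the PPI++ interval has half-width about $\sigma\sqrt{2(1-\rho^2)\log(1/\alpha)/n}$. For (L1), we prove that the smallest error that can be guaranteed with probability $1-\alpha$ is instead

$$
(1+o(1))\,\sigma\sqrt{\frac{\big(1+\sqrt{1-\rho^2}\big)\log(1/\alpha)}{n}} . \tag{1}
$$

This value is already reached at $N=n$, and further unlabeled data do not lower it. In contrast, tuning is free for $N\le n/3$, and the constant $1/3$ is sharp.

**Adaptation.** For (L2), we construct an estimator that attains (1) when $N\gg n$, simultaneously for all distributions with finite variance. It is given only the data and $\alpha$. Its guarantee matches the optimal labeled-only guarantee of [4] at $\rho=0$ and is strictly better for every $\rho\neq0$.

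## 2 Preliminaries

We allow a fixed number $k$ of predictions, $F=f(X)\in\mathbb R^k$. Our estimators use $X$ only through $F$, and our lower bounds take $X=F$. For a law $P$ of $(F,Y)$ with finite second moments, define

$$
\sigma_P^2=\operatorname{Var}(Y),\qquad s_P^2=\min_{g\text{ affine}}\mathbb E\,(Y-g(F))^2 .
$$

When $k=1$, we have $s_P^2=(1-\rho^2)\sigma_P^2$. For $\sigma>0$ and $0\le s\le\sigma$, let $\mathcal P_k(\sigma,s)$ be the class of laws with $\sigma_P\le\sigma$ and $s_P\le s$. The *minimax radius* is

$$
R_k(\sigma,s)=\inf\Big\{R:\ \text{some }\hat\theta\text{ satisfies }\sup_{P\in\mathcal P_k(\sigma,s)}\mathbb P\big(|\hat\theta-\theta^\star|>R\big)\le\alpha\Big\}.
$$

Estimators may be randomized. Equivalently, $2R_k$ is the least worst-case length of a valid confidence interval.

Put $L=\log(1/\alpha)$ and $\epsilon=L/n$. We combine the asymptotic regimes of [2] and [4]:

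$$
n/N\to r\in[0,\infty),\qquad L\to\infty,\qquad \epsilon\to0 . \tag{2}
$$

Here $L$ may grow arbitrarily slowly. Let $p=r/(1+r)$ be the limiting labeled fraction. Optimally tuned PPI++ has asymptotic variance

$$
V=p\sigma^2+(1-p)s^2 ,
$$

so its nominal half-width is $\sqrt{2V\epsilon}$ to first order. We therefore compare $R_k^2/(2\epsilon)$ with $V$.

### 2.1 The price of tuning: overview

Suppose the model flags a group of probability slightly below $\epsilon$. On this group $Y$ equals either $+b$ throughout or $-b$ throughout, and elsewhere $Y=0$. In both cases $Y$ is an exact linear function of the prediction. Yet with probability more than $2\alpha$, no labeled point falls in the group.

Unlabeled data reveal the size of the group but not its label. An error of about $b\epsilon\approx\sigma\sqrt\epsilon$ is therefore unavoidable, which is (1) at $|\rho|=1$. Adding label noise within the group gives the lower bound for other correlations.

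Most of the work lies in proving that no other example is harder. We establish a Hellinger inequality at each value of the prediction and turn its dual into a test. The test corrects for the unlabeled data in a way that may depend arbitrarily on the pooled predictions. This lets us handle the unknown weight at a cost of $O(\log L)$ in the error exponent.

### 2.2 Adaptation: overview

Bound (1) involves the function

$$
\phi(m,s)=\sqrt{\tau(\tau+s)},\qquad \tau=\sqrt{m^2+s^2},\quad m\in\mathbb R,\ s\ge0 . \tag{3}
$$

This function is subadditive. Consequently, if two hypotheses about $(\theta^\star,\sigma,s)$ both fit the data, their means differ by at most the sum of their own radii. The corresponding intervals then have a common point, and any such point is an adaptive estimate.

### 2.3 Related work

The closest positive results are those of Catoni [3] and Lee and Valiant [4], which use no auxiliary data. Sharp constants in heavy-tailed mean estimation are studied further in [5, 6]. Dang et al. [7] ask what additional structure permits improving on the sub-Gaussian error. We give an exact answer for one such structure.

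The closest negative result for PPI++ is due to Mani et al. [8]. They compute the finite-sample mean squared error of particular implementations, and under their moment assumptions the cost of tuning is of lower order. Our bound applies to every estimator and changes the leading constant. Blanchet et al. [9] show that rare events can prevent control variates from improving convergence rates over Sobolev classes. Cowen-Breen et al. [10] prove minimax optimality in mean squared error when the covariance, and hence the best weight, is known. Zhang, Brown, and Cai [11] develop the asymptotic theory of semi-supervised mean estimation.

Our proofs use several established ideas.

- Building estimators from Hellinger two-point bounds goes back to Le Cam and Birgé; see [12] for linear functionals and [13] for finite unions of convex models.
- The bound on Hellinger affinity given means and variances is Nishiyama's [14].
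- Our tests are products of bets [3, 15]. Csillag et al. [16] also correct bets using predictions under random labeling.
- Intersecting intervals to obtain a mean estimator appears in [17].

## 3 Abundant unlabeled data

The answer is simplest in the usual regime for PPI++, where unlabeled points outnumber labeled ones. The following is a special case of Theorem 1 below.

**Corollary 1.** *Assume (2) with $r\le1$. Then, for every $k\ge1$,*

$$
\frac{R_k(\sigma,s)^2}{2\epsilon}\ \longrightarrow\ W_0(\sigma,s):=\frac{\sigma(\sigma+s)}{2}.
$$

*The lower bound holds with one binary prediction whose distribution is known.*

Labeled data alone give the limit $\sigma^2$. For $N\gg n$, predictions thus multiply the effective number of labels as follows.

| $\lvert\rho\rvert$ | 0.6 | 0.8 | 0.96 | 1 |
|---|---|---|---|---|
| Central limit theorem, $\sigma^2/V$ | 1.56 | 2.78 | 12.76 | $\infty$ |
| Best uniform guarantee, $\sigma^2/W_0$ | 1.11 | 1.25 | 1.56 | 2 |

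The hard distributions change with $n$, so there is no conflict with the central limit theorem in [2].

**Example 1 (A known weight).** Suppose $N\gg n$ and the least-squares coefficient $\lambda^\star$ is given. Apply the estimator of [4] at level $\alpha/2$ to $Y-\lambda^{\star\top}F$ on the labeled data, and to $\lambda^{\star\top}F$ on the unlabeled data. The sum has radius $(s+o(1)\sigma)\sqrt{2\epsilon}$, uniformly over the class. The entire gap in the table is therefore due to tuning.

**Example 2 (Perfect predictions).** The factor of two does not require an unknown sign. Let $F$ be Bernoulli with mean $q=(1-\eta)\epsilon$, where $\eta\in(0,1)$ is fixed, and compare $Y=F$ with $Y=0$. With probability $(1-q)^n>2\alpha$, the two datasets coincide. An estimator whose error bound is proportional to $\sigma_P$ must return $0$ with probability $1-\alpha$ when $Y=0$. When $Y=F$, it therefore errs by $q\ge\sigma_P\sqrt{(1-\eta)\epsilon}$ with probability more than $\alpha$. This is the familiar "rule of three" for unobserved events.

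Corollary 1 concerns point estimates and worst-case interval length. An interval could instead be short on typical samples and long on rare ones. This does not restore the PPI++ width either.

**Proposition 1.** *Assume (2) and $0<s<\sigma$, and fix $\eta\in(0,1)$. Put $\rho^2=1-s^2/\sigma^2$ and $\ell=\log\frac1{1-\rho^2}$. There are laws in $\mathcal P_1(\sigma,s)$ under which any interval with coverage $1-\alpha$ over this class has half-length at least $\sigma\sqrt{(1-\eta)\rho^2\epsilon/\ell}$, with probability tending to one.*

Even by this criterion, the multiplier is at most $2\ell/\rho^2$, which is logarithmic in the PPI++ multiplier $1/(1-\rho^2)$. We do not claim that Proposition 1 is sharp. Its proof is in Appendix A.2.

## 4 General sample sizes

With fewer unlabeled points, uncertainty about the distribution of $F$ competes with the rare-group obstruction. Define

$$
W=\max_{s\le\tau\le\sigma}\Big\{p(\sigma^2-\tau^2)+\frac{\tau(\tau+s)}2\Big\}. \tag{4}
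$$

The expression in braces has derivative $(1-2p)\tau+s/2$, so

$$
W=\begin{cases}
W_0(\sigma,s), & p\le \frac12+\frac{s}{4\sigma},\\[3pt]
p\sigma^2+\dfrac{s^2}{8(2p-1)}, & \frac12+\frac{s}{4\sigma}<p<\frac34,\\[7pt]
V, & p\ge\frac34 .
\end{cases} \tag{5}
$$

**Theorem 1.** *Assume (2). If $k\ge2$, then $R_k(\sigma,s)^2/(2\epsilon)\to W$. If $k=1$, then*

$$
\max\{V,W_0\}\le\liminf\frac{R_1(\sigma,s)^2}{2\epsilon}\le\limsup\frac{R_1(\sigma,s)^2}{2\epsilon}\le W .
$$

We prove the lower bounds in Appendix A.1 and the upper bound in Appendix A.5.

**Corollary 2.** *Fix $k\ge1$. The limit $R_k(\sigma,s)^2/(2\epsilon)\to V$ holds for all $0\le s\le\sigma$ if and only if $r\ge3$.*

Indeed, $r\ge3$ is the last case of (5). Conversely,

$$
W_0-V=(\sigma-s)\big[\tfrac12(\sigma+2s)-p(\sigma+s)\big],
$$

which is positive whenever $(r-1)/2<s/\sigma<1$.

For $k=1$, the theorem is exact in the first and last cases of (5), which include $N\ge n$ and $N\le n/3$. We leave a small gap in the middle case. There $W/W_0$ increases with $p$, while $W/V=1+s^2(3-4p)^2/(8(2p-1)V)$ decreases. The ratio of the two bounds is thus largest when $V=W_0$. With $c=s/\sigma$, it then equals

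$$
1+\frac{c(1-c)^2}{4(1+c)^2}<1.023 .
$$

The radius for one prediction is therefore always determined to within $1.2\%$.

## 5 From two-point inequalities to confidence sets

In this section $r>0$ is a fixed number with $N\ge n/r$, and $p=r/(1+r)$. We first compare two hypotheses at a single value of the prediction. Each hypothesis assigns that value a mass and a label distribution, which together form a measure $\mu_\pm$ with total mass $|\mu_\pm|$.

**Definition 1.** A tuple $\mathbf a=(A_+,B_+,A_-,B_-)$ of nonnegative numbers is *$r$-valid* if, for all $g_\pm\in\mathbb R$ and all finitely supported nonnegative measures $\mu_\pm$ on $\mathbb R$,

$$
\int y\,d\mu_+-\int y\,d\mu_-\ \le\ H^2(\mu_+,\mu_-)+\frac1r\Big(\sqrt{|\mu_+|}-\sqrt{|\mu_-|}\Big)^2+\sum_\pm\int Q_\pm\,d\mu_\pm . \tag{6}
$$

Here $Q_\pm(y)=\frac12A_\pm y^2+\frac12B_\pm(y-g_\pm)^2$ and $H^2(\mu_+,\mu_-)=\sum_y(\sqrt{\mu_+(y)}-\sqrt{\mu_-(y)})^2$.

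The first two terms on the right measure the information in the labeled and unlabeled data. Increasing an entry of $\mathbf a$ preserves validity.

Call a nonnegative pair $(A,B)$ *dominating* if $\frac12\phi(m,s)^2\le A(m^2+s^2)+Bs^2$ for all $m$ and all $s\ge0$. Since $\tau s\le\frac12(c\tau^2+s^2/c)$, the pair

$$
\Big(\frac12+\frac c4,\ \frac1{4c}\Big) \tag{7}
$$

is dominating for each $c>0$. Taking $c=1$ and using $s\le\tau$ shows that $(p,1-p)$ is dominating when $p\ge3/4$.

**Lemma 1.**

*(a) If $(A,B)$ is dominating and $A\ge p$, then $(A,B,A,B)$ is $r$-valid.*

*(b) Let $(A_\pm,B_\pm)$ be dominating, and let $\omega_\pm>0$ sum to one. Multiplying $(A_\pm,B_\pm)$ by $(1+\sqrt{8p})^2/(2\omega_\pm)$ gives an $r$-valid tuple.*

We now turn these inequalities into a procedure. A *hypothesis* is a tuple $h=(\theta,\sigma,s,g)$ with $\sigma>0$, $0\le s\le\sigma$, and $g$ an affine function on $\mathbb R^k$. Put $Z=\sqrt\epsilon\,(y-\theta)/\sigma$ and $G=\sqrt\epsilon\,g/\sigma$. For $\beta\in\mathbb R^2\times[0,\infty)^2$, define

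$$
u_\beta(x,y)=\beta_0\epsilon+\beta_1Z+\beta_2Z^2+\beta_3(Z-G(x))^2,\qquad
\operatorname{cost}_h(\beta)=\beta_0+\beta_2+\beta_3\frac{s^2}{\sigma^2}.
$$

Algorithm 1 forms a pooled list $F_1,\dots,F_M$, whose labeled indices form a set $\mathcal L$ of expected size $n'$. A *bet* is a pair $(\beta,w)$ with $w\in\mathbb R^M$. It is *feasible* for $h$ if, for all $x$, $y$ and $j\le M$,

$$
1+pu_\beta(x,y)\ge0,\qquad 1+u_\beta(F_j,y)-w_j\ge0,\qquad 1+rw_j\ge0 . \tag{8}
$$

Its wealth is

$$
\mathcal E_h(\beta,w)=e^{-n'\epsilon\operatorname{cost}_h(\beta)}\prod_{j\in\mathcal L}\big(1+u_\beta(F_j,Y_j)-w_j\big)\prod_{j\notin\mathcal L}(1+rw_j).
$$

---

**Algorithm 1. Hypotheses consistent with the data**

**Input:** both samples, the error level $\alpha$, and constants $r>0$, $K\ge1$, $\delta\in(0,1/2)$.

1. Compute the median $\tilde\theta$ of the label means in $\lceil16L\rceil$ disjoint blocks of size $\lfloor n/\lceil16L\rceil\rfloor$.
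2. Put $n'=(1-\epsilon^{1/4})n$. Draw independent Poisson counts with means $n'$ and $n'/r$. If the first exceeds $n$ or the second exceeds $n/r$, return $\emptyset$. Otherwise pool that many labeled and unlabeled points in random order.
3. Form the finite sets $\mathcal B$ and $\mathcal W$ of Appendix A.4. The first is deterministic, and the second depends only on $F_1,\dots,F_M$.
4. Say that $h$ *survives* if all of the following hold:
   - (S1) $|\theta-\tilde\theta|\le9\sigma\sqrt\epsilon$;
   - (S2) $\sum_j\min\{G(F_j)^2,1\}\le4L/p$;
   - (S3) $\mathcal E_h(\beta,w)\le e^{(1+\delta)L}$ for every feasible $(\beta,w)\in\mathcal B\times\mathcal W$.

**Output:** $\mathcal H=\{(\theta,\sigma,s):(\theta,\sigma,s,g)\text{ survives for some }g\}$.

---

**Proposition 2.** *Fix $k$, $r>0$, $K\ge1$ and $\eta>0$. Suppose $L\to\infty$, $\epsilon\to0$ and $N\ge n/r$. For a sufficiently small fixed $\delta$, the following hold for all $n$ beyond a threshold that does not depend on $P$, $\sigma$ or $s$.*

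*(i) If $P\in\mathcal P_k(\sigma,s)$, then $(\theta^\star,\sigma,s)\in\mathcal H$ with probability at least $1-\alpha$.*

*(ii) Let $(\theta_\pm,\sigma_\pm,s_\pm)\in\mathcal H$. For every $r$-valid tuple with $A_\pm\in[\frac14,K]$ and $B_\pm\in[0,K]$, and every $t>0$ with $t\sigma_\pm\le K\sqrt\epsilon$,*

$$
t(\theta_+-\theta_-)\le(2+\eta)\epsilon+\frac{t^2}2\sum_\pm\big(A_\pm\sigma_\pm^2+B_\pm s_\pm^2\big). \tag{9}
$$

The estimator in Theorem 1 is the midpoint of the range of $\{\theta:(\theta,\sigma,s)\in\mathcal H\}$. The procedure establishes what is statistically possible; we make no claim that it is computationally practical.

## 6 Adaptation

Proposition 2 also compares hypotheses with different variances and correlations. This removes the need to know either.

**Theorem 2.** *Assume (2) with $r=0$, and fix $k$. There are a sequence $\gamma_n\to0$ and an estimator $\hat\theta$, depending only on the data and $\alpha$, with the following property. For all large $n$ and every $P$ with finite second moments,*

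$$
\mathbb P\left(|\hat\theta-\theta^\star|\le(1+\gamma_n)\sqrt{\frac{\sigma_P(\sigma_P+s_P)\log(1/\alpha)}{n}}\right)\ge1-\alpha .
$$

The proof is in Appendix A.6. By Corollary 1, the leading constant cannot be lowered on any class $\mathcal P_k(\sigma,s)$, even by an estimator designed for that class alone. Since $s_P\le\sigma_P$, the bound is never worse to first order than the labeled-only optimum $\sigma_P\sqrt{2\log(1/\alpha)/n}$. The PPI++ promise of doing no harm thus extends to a uniform guarantee, although its full gain does not.

## Appendix A Proofs

### A.1 Proof of the lower bounds in Theorem 1

Fix $\tau\in[s,\sigma]$ and $\eta\in(0,1)$. Put $x=\sqrt{\sigma^2-\tau^2}$ and $W_{(\tau)}=px^2+\tau(\tau+s)/2$, which we may assume is positive. Split $(1-\eta)\epsilon=\epsilon_1+\epsilon_2$ in proportion to the two terms of $W_{(\tau)}$, and let $\xi=\sqrt{2n\epsilon_1/(n+N)}$. Choose $\varphi\in[0,\pi/2]$ and $q$ as follows.

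- If $\tau>s$, take $\cos\varphi=s/\tau$ and $q=\epsilon_2/(1-\cos\varphi)$.
- If $\tau=s$, take $\cos\varphi=1-\epsilon_2$ and $q=1$.

In both cases $q(1-\cos\varphi)=\epsilon_2$, and $q\in(0,1]$ for large $n$.

**The two laws.** Under $P_\pm$, let $U,U'\in\{-1,1\}$ and $I\in\{0,1\}$ be independent, with means $\pm\xi$, $\pm\sin\varphi$ and $q$. Set

$$
F=(U,I),\qquad Y=xU+\frac{\tau}{\sqrt q}\,IU' .
$$

For $k>2$, pad $F$ with zeros. We have $\operatorname{Var}(Y)\le x^2+\tau^2=\sigma^2$. The function $\mathbb E[Y\mid F]$ is linear in $F$, with residual variance $\tau^2\cos^2\varphi\le s^2$. Hence $P_\pm\in\mathcal P_k(\sigma,s)$. The means are $\pm\vartheta$, where

$$
\vartheta=x\xi+\tau\sqrt{\epsilon_2(1+\cos\varphi)}=(1+o(1))\sqrt{2(1-\eta)W_{(\tau)}\epsilon}.
$$

**Their overlap.** A labeled observation is a function of $(U,IU')$, and we may reveal this pair. Its two laws have Hellinger affinity $\sqrt{1-\xi^2}\,(1-\epsilon_2)$. An unlabeled observation has affinity $\sqrt{1-\xi^2}$. The laws $\mathbb P_\pm$ of the full data therefore have affinity $e^{-E}$, with $E=(1-\eta+o(1))L$.

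Let $\mathbb Q$ be the product probability measure proportional to $\sqrt{d\mathbb P_+d\mathbb P_-}$, and let $\Lambda=\log(d\mathbb P_+/d\mathbb P_-)$ on its support. Flipping the signs of $U$ and $U'$ exchanges the two laws. Under $\mathbb Q$, therefore, $\Lambda$ is a sum of independent symmetric terms.

For positive $u,v$ we have $\sqrt{uv}\log^2(u/v)\le4(\sqrt u-\sqrt v)^2$. An observation with affinity $b\ge1/2$ thus contributes variance at most $8(1-b)/b\le16\log(1/b)$. It follows that $\mathbb E_{\mathbb Q}\Lambda^2\le16E$, and Jensen's inequality gives

$$
\int\min(d\mathbb P_+,d\mathbb P_-)=e^{-E}\,\mathbb E_{\mathbb Q}e^{-|\Lambda|/2}\ge e^{-E-2\sqrt E}>2\alpha
$$

for large $n$. If $R<\vartheta$, no estimate is within $R$ of both means, so the two error probabilities sum to more than $2\alpha$. Thus $R_k\ge\vartheta$. Letting $\eta\to0$ and maximizing over $\tau$ proves the bound for $k\ge2$.

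At $\tau=s$ the coordinate $I$ is constant, so we may take $F=U$. At $\tau=\sigma$ we have $x=\xi=0$, so we may take $F=I$, whose law is the same under $P_+$ and $P_-$. These choices give the bounds $V$ and $W_0$ for $k=1$, and the last claim of Corollary 1. ∎

### A.2 Proof of Proposition 1

Take $\rho>0$, and let $F$ be Bernoulli with mean $q=(1-\eta)\epsilon/\ell$. Under $P_0$, let $Y=0$. Under $P_\pm$, let $Y=\pm\sigma/(\rho\sqrt q)$ with probability $\rho^2$ when $F=1$, and let $Y=0$ otherwise. All three laws lie in $\mathcal P_1(\sigma,s)$, and $P_\pm$ has mean $\theta_\pm=\pm\sigma\rho\sqrt q$.

Let $J$ count the labeled points with $F=1$. Since $nq\to\infty$, the event $J\le(1+\eta)nq$ has probability tending to one. On this event and the support of $\mathbb P_0$, the likelihood ratio of $\mathbb P_\pm$ to $\mathbb P_0$ is $e^{-\ell J}\ge\alpha^{1-\eta^2}$. Every valid interval $\mathcal C$ therefore satisfies $\mathbb P_0(\theta_\pm\notin\mathcal C)\le\alpha^{\eta^2}+o(1)\to0$. ∎

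### A.3 Proof of Lemma 1

Write $\mu_\pm=a_\pm^2\nu_\pm$, where $a_\pm\ge0$ and $\nu_\pm$ is a probability measure with mean $m_\pm$ and standard deviation $\varsigma_\pm$. Let $b=\sum_y\sqrt{\nu_+(y)\nu_-(y)}$. The left side of (6) is $\Delta=a_+^2m_+-a_-^2m_-$. The first two terms on the right sum to

$$
D=\frac{(a_+-a_-)^2}{p}+2a_+a_-(1-b).
$$

Put $d=m_+-m_-$ and $\varsigma=\varsigma_++\varsigma_-$. Nishiyama's inequality [14, Theorem 1] states that $b\le\varsigma/\sqrt{d^2+\varsigma^2}$ when $d\ne0$. Rearranging gives

$$
|d|\le\sqrt{1-b}\;\phi(d,\varsigma). \tag{10}
$$

**Part (a).** We may assume $z=a_+^2+a_-^2>0$. Let $\bar m=(a_+^2m_++a_-^2m_-)/z$ and $\gamma=a_+^2a_-^2/z\le a_+a_-/2$. Then

$$
\Delta=(a_+^2-a_-^2)\bar m+2\gamma d .
$$

By the inequality of arithmetic and geometric means and (10),

$$
(a_+^2-a_-^2)\bar m\le\frac{(a_+-a_-)^2}p+\frac p2z\bar m^2,
$$

$$
2\gamma d\le4\gamma(1-b)+\frac\gamma4\phi(d,\varsigma)^2\le2a_+a_-(1-b)+\frac\gamma2\big[A(d^2+\varsigma^2)+B\varsigma^2\big].
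$$

Cauchy–Schwarz gives $\sum_\pm a_\pm^2\varsigma_\pm^2\ge\gamma\varsigma^2$, and we have the identity $\sum_\pm a_\pm^2m_\pm^2=z\bar m^2+\gamma d^2$. Hence

$$
\sum_\pm\int y^2\,d\mu_\pm\ge z\bar m^2+\gamma(d^2+\varsigma^2),\qquad
\sum_\pm\int(y-g_\pm)^2\,d\mu_\pm\ge\gamma\varsigma^2 .
$$

Since $A\ge p$, these bounds imply (6).

**Part (b).** Write $(m,s)=\tau(\sin\psi,\cos\psi)$ with $|\psi|\le\pi/2$. Then $\phi=\tau\chi(\psi)$, where $\chi(\psi)=\sqrt2\cos(\psi/2)$. For $s>0$, the Hessian of $\phi$ has eigenvalues $0$ and $(\chi+\chi'')/\tau=3\chi/(4\tau)>0$. By continuity $\phi$ is convex on the closed half-plane. Being positively homogeneous, it is subadditive.

Let $\phi_\pm=\phi(m_\pm,\varsigma_\pm)\ge|m_\pm|$. As $\phi$ is even in $m$, we get $\phi(d,\varsigma)\le\phi_++\phi_-$.

We bound $|\Delta|$, so by symmetry we may assume $a_+\ge a_-$. From $\Delta=(a_+^2-a_-^2)m_++a_-^2d$ and (10),

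$$
|\Delta|\le2\sqrt{pD}\,a_+\phi_++\sqrt{D/2}\;a_-(\phi_++\phi_-)\le\sqrt{D/2}\,(1+\sqrt{8p})\sum_\pm a_\pm\phi_\pm .
$$

The inequality of means and Cauchy–Schwarz now give

$$
|\Delta|\le D+\frac{(1+\sqrt{8p})^2}{8}\sum_\pm\frac{a_\pm^2\phi_\pm^2}{\omega_\pm}.
$$

Finally, domination gives $a_\pm^2\phi_\pm^2\le2\int[A_\pm y^2+B_\pm(y-g_\pm)^2]\,d\mu_\pm$. This proves (6) for the rescaled tuple. ∎

### A.4 Proof of Proposition 2

We begin with two auxiliary lemmas. The first is the dual form of (6).

**Lemma 2.** *For an $r$-valid tuple $\mathbf a$ and $g_\pm\in\mathbb R$, there are numbers $w_\pm=w_\pm(\mathbf a,g_+,g_-)$ such that $T_\pm(y)=1\mp y+Q_\pm(y)-w_\pm$ satisfy, for every $y$,*

$$
T_\pm(y)>0,\qquad T_+(y)T_-(y)\ge1,\qquad 1+rw_\pm>0,\qquad(1+rw_+)(1+rw_-)\ge1 .
$$

*Proof.* For finitely supported measures $\mu_\pm$ and numbers $n_\pm\ge0$, consider

$$
J=\sum_\pm\int(\mp y+Q_\pm)\,d\mu_\pm+H^2(\mu_+,\mu_-)+\frac1r(\sqrt{n_+}-\sqrt{n_-})^2 .
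$$

This is jointly convex. For $z\in\mathbb R^2$, let $\Psi(z)$ be its infimum subject to $|\mu_\pm|-n_\pm=z_\pm$. Then $\Psi$ is convex and never $+\infty$, and validity gives $\Psi(0)=0$. Hence $\Psi$ is finite everywhere and has a subgradient $(w_+,w_-)$ at $0$. Thus $J\ge\sum_\pm w_\pm(|\mu_\pm|-n_\pm)$.

First let $n_\pm=0$ and let $\mu_\pm$ put mass $a_\pm^2$ at $y$. Then let $\mu_\pm=0$ and $n_\pm=a_\pm^2$. For all $a_\pm\ge0$ we obtain

$$
\sum_\pm a_\pm^2T_\pm(y)\ge2a_+a_-,\qquad\sum_\pm a_\pm^2(1+rw_\pm)\ge2a_+a_- .
$$

These inequalities imply the claims. ∎

Take $g_\pm=y$ in the lemma and form $pT_\pm(y)+(1-p)(1+rw_\pm)$. Since $(1-p)r=p$, we obtain

$$
1+p\big(\mp y+\tfrac12A_\pm y^2\big)\ge0\quad\text{for all }y. \tag{11}
$$

The second lemma bounds the complexity of the unknown weight, with no dependence on the number of points. Let $[v]$ denote $v$ clipped to the interval $[-4,4]$.

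**Lemma 3.** *Fix $F_1,\dots,F_M\in\mathbb R^k$ and $S\ge\kappa>0$. Let $\mathcal G_S$ consist of the vectors $([\Gamma(F_j)])_{j\le M}$, with $\Gamma$ affine, whose Euclidean norm is at most $S$. Then $\mathcal G_S$ has a Euclidean $\kappa$-net of size at most $C_k(S/\kappa)^{C_k}$, where $C_k$ depends only on $k$.*

*Proof.* Let $E_j=\sup_{\gamma\in\mathcal G_S}|\gamma_j|$. For each $j$, choose an affine $\Gamma^{(j)}$ that generates a member of $\mathcal G_S$ and has $|[\Gamma^{(j)}(F_j)]|\ge E_j/2$.

We use Auerbach's maximal-determinant argument. Among these finitely many functions, choose a basis $\Gamma_1,\dots,\Gamma_l$ of their span with maximal absolute determinant; here $l\le k+1$. By Cramer's rule, every $\Gamma^{(j)}$ has coefficients in $[-1,1]$ in this basis. The map $v\mapsto\min\{|v|,4\}$ is subadditive and nondecreasing in $|v|$. Therefore $E_j\le2\sum_i|[\Gamma_i(F_j)]|$, and $\|E\|_2\le2(k+1)S$.

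Clipped affine functions form a VC-subgraph class whose index is bounded in terms of $k$ [18, Lemmas 2.6.15 and 2.6.18]. By [18, Theorem 2.6.7], any subclass with envelope $E$ has an $L_2(\mathsf Q)$-net of radius $u\|E\|_{L_2(\mathsf Q)}$ and size at most $C_ku^{-C_k}$. This holds for all $u\in(0,1)$ and all probability measures $\mathsf Q$ with $\|E\|_{L_2(\mathsf Q)}>0$. The case $E=0$ is trivial. Otherwise take $\mathsf Q$ to be the empirical measure of the $F_j$ and $u=\kappa/(2(k+1)S)$. ∎

**The finite sets of bets.** Define the following.

- $\mathcal B$ is the set of $\beta\in(\frac\delta2\mathbb Z)^4$ with $\|\beta\|_\infty\le25K^3$ and $\beta_2,\beta_3\ge0$.
- $\mathcal A$ is the set of $r$-valid tuples with entries in $\delta\mathbb Z\cap[0,2K]$.
- $\mathcal N$ is a net from Lemma 3 with $S=9K\sqrt{L/p}$ and $\kappa=\delta/(2\sqrt K)$.
- $\mathcal W$ consists of the vectors $\big((1-\delta)\,w_\pm(\mathbf a,\gamma^+_j,\gamma^-_j)\big)_{j\le M}$, for both signs, all $\mathbf a\in\mathcal A$, and all $\gamma^+,\gamma^-\in\mathcal N$.

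Then $|\mathcal B||\mathcal W|\le L^C$ for large $L$, with a deterministic constant $C$.

To make these choices measurable, take $\mathcal N$ to be the first smallest net with rational coordinates in a fixed enumeration. Survival is then a Borel condition on the data and $h$, so the suprema and infima defining our estimators are universally measurable.

**Part (i).** Let $h=(\theta^\star,\sigma,s,g)$, where $g$ is the least-squares affine predictor of $Y-\theta^\star$. Then

$$
\mathbb EZ=0,\qquad \mathbb EZ^2\le\epsilon,\qquad \mathbb EG^2\le\epsilon,\qquad \mathbb E(Z-G)^2\le\epsilon s^2/\sigma^2 ,
$$

so $\mathbb Eu_\beta\le\epsilon\operatorname{cost}_h(\beta)$.

By Poisson tail bounds, step 2 returns $\emptyset$ with probability at most $2e^{-c_rn\sqrt\epsilon}=o(\alpha)$, for some $c_r>0$. We may therefore analyze the untruncated Poisson experiment. In it, $M$ is Poisson with mean $n'/p$, the pooled points are i.i.d., and each is labeled independently with probability $p$.

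Chebyshev's inequality within blocks and Hoeffding's inequality across blocks show that (S1) fails with probability at most $\alpha^2$. Since $e^v-1\le2v$ on $[0,1]$,

$$
\mathbb E\exp\Big(\sum_j\min\{G(F_j)^2,1\}\Big)\le e^{2L/p}.
$$

Thus (S2) also fails with probability at most $\alpha^2$.

For (S3), fix $\beta\in\mathcal B$ satisfying the first condition in (8), which is deterministic. Condition on $M$ and $F_1,\dots,F_M$. This determines $\mathcal W$ and which of its members are feasible with $\beta$. For each such $w$, the factors of the wealth are independent and nonnegative. The $j$th has mean

$$
p\big(1+\mathbb E[u_\beta\mid F_j]-w_j\big)+(1-p)(1+rw_j)=1+p\,\mathbb E[u_\beta\mid F_j],
$$

which does not depend on $w$. The product of these means has expectation $\exp(n'\mathbb Eu_\beta)\le\exp(n'\epsilon\operatorname{cost}_h(\beta))$.

The sum of all feasible wealths therefore has expectation at most $L^C$. By Markov's inequality, (S3) fails with probability at most $L^Ce^{-(1+\delta)L}=o(\alpha)$. All four failure bounds are uniform in $P$, which proves (i).

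**Part (ii).** This part is deterministic. Let $h_\pm$ survive. Round the given tuple up to a member $\mathbf a$ of $\mathcal A$. This changes the right side of (9) by $O_K(\delta)\epsilon$.

*Step 1: two opposing bets.* Put $\zeta_\pm=t\sigma_\pm/\sqrt\epsilon\le K$ and $d=t(\theta_+-\theta_-)$. By (S1), $|d|\le18K\epsilon$. Let $Z_\pm,G_\pm$ be the normalized quantities for $h_\pm$, and define

$$
v=t(y-\theta_-)=\zeta_-Z_-=\zeta_+Z_++d,\qquad \Gamma_-=\zeta_-G_-,\qquad\Gamma_+=\zeta_+G_++d .
$$

Then $v-\Gamma_\pm=\zeta_\pm(Z_\pm-G_\pm)$. Consider

$$
u_\pm=\mp v+\tfrac12A_\pm v^2+\tfrac12(1+\delta)B_\pm(v-\Gamma_\pm)^2 .
$$

For $h_\pm$, this equals $u_{\beta^\pm}$, where $\beta_2^\pm=\frac12A_\pm\zeta_\pm^2$, $\beta_3^\pm=\frac12(1+\delta)B_\pm\zeta_\pm^2$, and

$$
(\beta_0^-,\beta_1^-)=(0,\zeta_-),\qquad
(\beta_0^+,\beta_1^+)=\Big(\frac{-d+A_+d^2/2}{\epsilon},\ \zeta_+(A_+d-1)\Big).
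$$

Thus $\|\beta^\pm\|_\infty\le20K^3$ for large $n$. The total cost $C_*=\sum_\pm\operatorname{cost}_{h_\pm}(\beta^\pm)$ satisfies

$$
\epsilon C_*=-d+\frac{t^2}2\sum_\pm\big(A_\pm\sigma_\pm^2+B_\pm s_\pm^2\big)+O_K(\delta+\epsilon)\,\epsilon . \tag{12}
$$

By (11), $1+pu_\pm\ge0$ everywhere.

*Step 2: passing to the net.* We have $|[\Gamma_\pm]|\le4K\min\{|G_\pm|,1\}+|d|$ and $M\le n/p$. By (S2), the vectors $([\Gamma_\pm(F_j)])_j$ lie in $\mathcal G_S$ for large $n$. Choose $\gamma^\pm\in\mathcal N$ within distance $\kappa$ of them. Apply Lemma 2 with $g_\pm=\gamma_j^\pm$ to obtain $w_j^\pm$ and $T_{\pm,j}$.

Since $A_\pm\ge1/4$, the parabola $\mp v+\frac12A_\pm v^2$ has its minimum in $[-4,4]$, so clipping $v$ cannot increase it. Clipping is also a contraction, which gives

$$
([v]-\gamma_j^\pm)^2\le(1+\delta)\big(v-\Gamma_\pm(F_j)\big)^2+\frac2\delta\big([\Gamma_\pm(F_j)]-\gamma_j^\pm\big)^2 .
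$$

Put $e_j^\pm=\frac{2K}\delta([\Gamma_\pm(F_j)]-\gamma_j^\pm)^2$, so that $\sum_je_j^\pm\le\delta/2$. Then, for every $y$,

$$
1+u_\pm(F_j,y)-w_j^\pm\ge T_{\pm,j}([v])-e_j^\pm .
$$

Now multiply both bets $(\beta^\pm,w^\pm)$ by $1-\delta$. Their second components then lie in $\mathcal W$. Their labeled factors $U_j^\pm(y)$ satisfy

$$
U_j^\pm(y)\ge\delta+(1-\delta)T_{\pm,j}([v])-e_j^\pm\ge\max\Big\{\frac\delta2,\ \Big(1-\frac{e_j^\pm}\delta\Big)T_{\pm,j}([v])^{1-\delta}\Big\}.
$$

Their unlabeled factors are at least $(1+rw_j^\pm)^{1-\delta}$. Also, $\prod_j(1-e_j^\pm/\delta)\ge1/2$. By Lemma 2, the product of all labeled and unlabeled factors of the two bets is at least $1/4$.

*Step 3: rounding the coefficients.* Treat each of the two scaled bets separately. Round $\beta_0$, $\beta_2+\delta$ and $\beta_3$ up to multiples of $\delta/2$. Round $\beta_1$ at random to a neighboring multiple $\beta_1+\xi$, with $\mathbb E\xi=0$ and $|\xi|\le\delta/2$. The result lies in $\mathcal B$, and its cost has increased by at most $3\delta$.

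A labeled factor $U\ge\delta/2$ becomes at least $U'+\xi Z$, where $U'=U+\delta Z^2\ge\sqrt2\,\delta|Z|$. In particular, $|\xi Z|\le U'/2$, so the factor stays positive for every $y$. The first condition in (8) also persists: after scaling it held with margin $\delta$, and $\delta Z^2+\xi Z\ge-\delta/16$. Hence the rounded bet is feasible.

Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\log(U'/U)\ge1-U/U'$, we get

$$
\mathbb E_\xi\log(U'+\xi Z)\ge\log U+\frac{\delta Z^2}{U'}-\frac{\delta^2Z^2}{4U'^2}\ge\log U .
$$

Sum over the labeled points. For some value of $\xi$, rounding does not decrease the product of the factors.

*Step 4: conclusion.* Apply (S3) to the two rounded bets and multiply:

$$
\tfrac14\exp\big(-n'\epsilon\,[(1-\delta)C_*+6\delta]\big)\le e^{2(1+\delta)L}.
$$

Since $n'\epsilon=(1-o(1))L$ and $L\to\infty$, we obtain $-C_*\le2+O(\delta)+o(1)$. Substituting (12) and choosing $\delta$ small in terms of $K$ and $\eta$ proves (9). ∎

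### A.5 Proof of the upper bound in Theorem 1

Fix $\eta\in(0,1)$, and put $r'=r+\eta$ and $p'=r'/(1+r')$. Then $N\ge n/r'$ for large $n$.

If $p'\ge3/4$, take $(A,B)=(p',1-p')$. Otherwise take the pair (7) with $c=\max\{s/\sigma,\,4p'-2,\,\eta\}$. In both cases $(A,B)$ is dominating and $A\ge\max\{p',1/2\}$. By (5),

$$
W':=A\sigma^2+Bs^2\le W(p')+\eta\sigma^2,
$$

where $W(p')$ denotes (4) evaluated at $p'$.

Lemma 1(a) shows that $(A,B,A,B)$ is $r'$-valid. Apply Proposition 2 with $r'$, $K=\max\{2,A,B\}$ and $t=\sqrt{2\epsilon/W'}$. The set $\{\theta:(\theta,\sigma,s)\in\mathcal H\}$ has diameter at most $(2+\eta/2)\sqrt{2W'\epsilon}$, and it contains $\theta^\star$ with probability at least $1-\alpha$.

Return the midpoint of its range, or $0$ if it is empty. This gives $R_k\le(1+\eta/4)\sqrt{2W'\epsilon}$ for large $n$. Since (4) is continuous in $p$, letting $\eta\to0$ completes the proof. ∎

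### A.6 Proof of Theorem 2

Fix $\eta\in(0,1)$ and use Proposition 2 with $r=\eta^2$, so that $\sqrt{8p}\le3\eta$. Consider any two triples $(\theta_\pm,\sigma_\pm,s_\pm)$. Let $(A_\pm,B_\pm)$ be the pair (7) with $c_\pm=\max\{s_\pm/\sigma_\pm,\eta\}$. Then

$$
\frac{\sigma_\pm^2}2\le W_\pm:=A_\pm\sigma_\pm^2+B_\pm s_\pm^2\le(1+\eta)W_0(\sigma_\pm,s_\pm).
$$

Set

$$
z=\sqrt{W_+}+\sqrt{W_-},\qquad\omega_\pm=\frac{\sqrt{W_\pm}/z+\eta}{1+2\eta},\qquad t=\frac{\sqrt{8\epsilon}}z .
$$

We have $\omega_++\omega_-=1$, $t\sigma_\pm\le4\sqrt\epsilon$, and $\sum_\pm W_\pm/\omega_\pm\le(1+2\eta)z^2$.

The valid tuple from Lemma 1(b) has $A$-entries at least $1/4$, and all its entries are bounded in terms of $\eta$. A single $K=K(\eta)$ therefore serves for every pair of triples. If both triples lie in $\mathcal H$, then (9) gives

$$
t(\theta_+-\theta_-)\le(2+\eta)\epsilon+2(1+3\eta)^2(1+2\eta)\epsilon .
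$$

Hence, for an absolute constant $C$,

$$
\theta_+-\theta_-\le(1+C\eta)\sum_\pm\sqrt{\sigma_\pm(\sigma_\pm+s_\pm)\epsilon}.
$$

The compact intervals $\theta\pm(1+C\eta)\sqrt{\sigma(\sigma+s)\epsilon}$, indexed by $(\theta,\sigma,s)\in\mathcal H$, thus meet pairwise and have a common point. Let $\hat\theta$ be the supremum of their left endpoints, or $0$ if $\mathcal H$ is empty.

If $\sigma_P>0$, Proposition 2(i) applied to $(\theta^\star,\sigma_P,s_P)$ gives the claimed bound with $C\eta$ in place of $\gamma_n$. If $\sigma_P=0$, apply it to $(\theta^\star,\sigma,0)$ and let $\sigma\downarrow0$.

For each $\eta$, the argument requires only that $L$, $1/\epsilon$ and $N/n$ exceed a threshold depending on $\eta$ and $k$. Letting $\eta$ tend to zero slowly enough as a function of these three quantities proves the theorem. ∎
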